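# Learning Exactly Truthful Multi-Item Auctions for Arbitrary Priors via a Conservative Primal-Dual Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who designs an auction usually knows the bidders' value distributions only through samples. With several bidders and several items, existing distribution-free methods approach the optimal dominant-strategy revenue only with auctions that are approximately truthful. This leaves two basic questions: whether any finite number of samples suffices for exact truthfulness, and whether the optimal dominant-strategy revenue is even continuous in the prior. We answer both positively for independent bidders with arbitrary bounded value distributions, which may be atomic, singular, or correlated across items. Our method adapts the conservative primal-dual approach of Bai et al. for constrained reinforcement learning. For $n$ additive bidders, $m$ items and a prior known to within Wasserstein distance $\epsilon$, it returns an exactly truthful, exactly feasible auction whose revenue loss is $O\big(nm\sqrt{\log(4nm)/\log\log(1/\epsilon)}\big)$ as $\epsilon\to0$.

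## 1 Introduction

Revenue maximization is a central problem of auction design. A seller offers several items to bidders whose private values are drawn from a prior, and chooses allocations and payments as functions of the bids. The auction is dominant-strategy incentive compatible (DSIC) if no bidder can gain by lying, whatever the others bid. Finding the best DSIC auction is a linear program with infinitely many variables and constraints, and its objective depends on a prior that must be estimated.

The usual remedy is to round the values to a grid and solve a finite program (see Table 1 in Appendix A). Rounding violates the incentive constraints slightly. The violation can be repaired for one item, for one bidder, and under Bayesian incentives with a known prior. For dominant strategies, Gonczarowski and Weinberg (2018) learn an $\epsilon$-DSIC auction and leave the learning of an exactly DSIC auction open. A small violation matters, since a bidder who can gain by lying may choose an outcome that is much worse for the seller. This leads to the question: *can an exactly truthful auction with nearly optimal dominant-strategy revenue be found from approximate knowledge of an arbitrary prior?*

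We prove that it can, whenever the bidders are independent. Our contributions are the following.

- We give an auction with zero incentive violation that is nearly optimal for every prior close to a given estimate. Hence the optimal DSIC revenue is uniformly continuous in the prior, and near-optimal DSIC auctions have finite, distribution-free sample complexity. To our knowledge, both statements are new already for two additive bidders and two items.
- We apply the conservative idea of Bai et al. (2022) to the allocation constraints. Their Slater margin does not shrink as the grid is refined, whereas the margin of the incentive constraints does. The dual variable therefore has bounded total mass on every grid.
- The main difficulty is the primal step, which must be exactly truthful. We show that bounded mass makes the direction of the dual variable nearly constant over some wide range of scales. At those scales, small price adjustments steer the bidders toward outcomes that the dual variable favors.

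Our bounds are far from polynomial, and the sample size is doubly exponential. Open Problems 2 and 3 of Gonczarowski and Weinberg ask for polynomial bounds, which we do not provide. We settle whether a vanishing loss and a finite sample size are possible at all, and we do not claim that our rates are optimal.

## 2 Related work

**One item or one bidder.** Exactly truthful, near-optimal single-item auctions can be learned from polynomially many samples (Cole and Roughgarden 2014; Guo, Huang and Zhang 2019). For one bidder, discounting all prices turns approximate truthfulness into exact truthfulness, an argument attributed to Nisan (see Chawla, Hartline and Kleinberg 2007). Hart and Nisan (2025) use discounting to prove Wasserstein continuity of the single-buyer revenue. With several bidders, discounting changes what each bidder takes and can allocate an item twice.

**Bayesian multi-item auctions.** Approximate Bayesian incentive compatibility (BIC) can be made exact at a small loss (Daskalakis and Weinberg 2012; Rubinstein and Weinberg 2015; Cai et al. 2021). Brustle, Cai and Daskalakis (2020) prove that the optimal BIC revenue is continuous, and construct approximately BIC auctions that are robust to errors in the prior. These results do not give dominant strategies, and the optimal BIC and DSIC revenues can differ (Yao 2017).

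**Dominant-strategy multi-item auctions.** The closest work is Gonczarowski and Weinberg (2018, Theorem 11). For independent item values, they learn an $\epsilon$-DSIC auction that competes with the DSIC optimum, using polynomially many samples. Jiang, Parkes and Wang (2026) compute dual upper bounds on the DSIC revenue. Atashbar gives a limiting construction of optimal DSIC auctions for a given prior with almost everywhere positive density (see the account in *Advancing Revenue Certificates for Auction Design*, 2027). Our guarantee needs no density and is uniform over priors.

**Conservative constraints and other tools.** Tightening constraints to absorb optimization error appears in Mahdavi, Jin and Yang (2012) and Akhtar, Bedi and Rajawat (2021). We follow the scheme of Bai et al. (2022). In it, a Slater point bounds the dual variable, the duality gap controls both objective and violation, and a conservative margin removes the violation.

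Our primal step combines several known devices:

- convex utility functions (Rochet 1987);
- entropy-regularized choice (Huang and Kannan 2012);
- a small strictly truthful component (Nissim, Smorodinsky and Tennenholtz 2012; Fiat et al. 2013);
- resampling within grid cells, as in the multi-item learning papers above;
- randomly shifted grids (Hochbaum and Maass 1985);
- the entropy pigeonhole argument of regularity lemmas (Tao 2006).

The new step is to apply the last of these to the dual variable.

## 3 Problem Formulation

There are $n$ bidders. Bidder $i$ has a type $v_i\in[0,1]^m$ drawn from a Borel distribution $D_i$. A *prior* is a product $D=D_1\times\dots\times D_n$. The coordinates of one bidder's type may be dependent.

The seller chooses $x=(x_1,\dots,x_n)$ from a compact convex set $X\subseteq[0,1]^{nm}$ and charges payments $p_i$. Bidder $i$ has utility $\langle v_i,x_i\rangle-p_i$. For additive bidders, $X=\{x\ge0:\sum_i x_{ij}\le1\ \forall j\}$, where $x_{ij}$ is the probability that bidder $i$ receives item $j$. As usual, utilities are expectations over the auction's lotteries.

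An *$\epsilon$-DSIC auction* $M$ is a Borel map $v\mapsto(x(v),p(v))\in X\times\mathbb R_+^n$ such that, for all $i$, all $v\in[0,1]^{nm}$ and all $v_i'\in[0,1]^m$,

$$
\begin{aligned}
\langle v_i,x_i(v)\rangle-p_i(v)&\ge0,\\
\langle v_i,x_i(v)\rangle-p_i(v)&\ge\langle v_i,x_i(v_i',v_{-i})\rangle-p_i(v_i',v_{-i})-\epsilon .
\end{aligned}\tag{1}
$$

It is *DSIC* if $\epsilon=0$. Write $\mathrm{Rev}_D(M)=\mathbb E_{v\sim D}\sum_ip_i(v)$. Let $\mathrm{OPT}_\epsilon(D)$ be the supremum of this revenue over $\epsilon$-DSIC auctions, and let $\mathrm{OPT}=\mathrm{OPT}_0$.

We compare priors by $d_W(D,D')=\sum_iW_1(D_i,D_i')$, where $W_1$ is the Wasserstein distance with $\ell_1$ cost. Total variation distance is denoted by $\mathrm{TV}$.

## 4 Algorithm Development

One might try to tighten the incentive constraints so that they survive rounding. Along an axis-parallel line in a grid of mesh $s$, however, an allocation coordinate can rise by at most $1$ in total. Some pair of neighboring types therefore has incentive slack at most $s^2$, while rounding causes errors of order $s$. We instead keep incentives exact and dualize the constraint $x\in X$.

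Let $x^\circ$ be a point of $X$ with margin $\varphi$, as specified in Assumption 1 below. For an integer $k\ge1$, define

$$
\bar r=\max_{x\in X}\|x\|_1,\qquad \Lambda=\frac{\bar r}{\varphi},\qquad Q=30nmk,\qquad s_\ell=Q^{-7^\ell}\quad(0\le\ell\le k).
$$

Let $G=\{0,s_k,2s_k,\dots,1\}^m$ and $\Gamma=G^n$. The randomized rounding $\rho$ sends each coordinate $t$ to $s_k\lfloor t/s_k+\xi\rfloor$, with independent $\xi$ uniform on $[0,1)$. Write $D^\circ$ for the law of $\rho(v)$ when $v\sim D$. It is a product distribution on $\Gamma$.

**The relaxed program.** For a product distribution $\zeta$ on $\Gamma$, let $R(\zeta)$ be the value of the finite convex program

$$
\begin{aligned}
\max\ &\textstyle\sum_{g\in\Gamma}\zeta(g)\sum_ip_i(g)\\
\text{s.t. }\ &x(g)\in X,\qquad 0\le p_i(g)\le m,\\
&\langle g_i,x_i(g)\rangle-p_i(g)\ge\max\{0,\ \langle g_i,x_i(g_i',g_{-i})\rangle-p_i(g_i',g_{-i})\}-2ms_k,
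\end{aligned}\tag{2}
$$

where the constraints range over all $i$, $g\in\Gamma$ and $g_i'\in G$. The feasible set is compact, nonempty and independent of $\zeta$.

**The saddle point problem.** A *rule* $T$ specifies $x_i(v_i,g_{-i})\in[0,2]^m$ and $p_i(v_i,g_{-i})\ge0$ for all $v_i\in[0,1]^m$ and $g_{-i}\in G^{n-1}$. Its allocations need not lie in $X$. Let $\mathcal T$ be the convex set of rules such that, for every $i$ and $g_{-i}$, the inequalities (1) hold with $\epsilon=0$, and

$$
\|x_i(v_i,g_{-i})-x_i(v_i',g_{-i})\|_\infty\le\kappa_0:=8m/Q\quad\text{whenever }\|v_i-v_i'\|_\infty\le s_k. \tag{3}
$$

Let $h(y)=\max_{x\in X}\langle y,x\rangle$. For a dual variable $\mu:\Gamma\to\mathbb R^{nm}$, the Lagrangian is

$$
\mathcal L(T,\mu)=\mathrm{Rev}_\zeta(T)+\sum_{g\in\Gamma}\big[h(\mu(g))-\langle\mu(g),x(g)\rangle\big].
$$

We restrict $\mu$ to $\mathcal U=\{\mu:\sum_g\|\mu(g)\|_1\le\Lambda\}$, and write $\mathrm{viol}(T)=\max_{g\in\Gamma}\mathrm{dist}_\infty(x(g),X)$.

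Record an allocation $y$ and a price $p$ as one *outcome* $o=(p/m,y)\in\mathbb R^{m+1}$, with utility $U(v_i,o)=\langle v_i,y\rangle-p$. Let $o^T(g)\in\mathbb R^{n(m+1)}$ list the outcomes of all bidders, and put $\omega(g)=\big((m\zeta(g),-\mu_i(g))\big)_{i\le n}$. Then

$$
\mathcal L(T,\mu)=\sum_g\langle\omega(g),o^T(g)\rangle+\sum_gh(\mu(g)). \tag{4}
$$

For $E\subseteq\Gamma$, define its *mass* and *direction* by

$$
w(E)=\sum_{g\in E}\|\omega(g)\|_1,\qquad\theta(E)=\frac1{w(E)}\sum_{g\in E}\omega(g),
$$

with $\theta(E)=0$ if $w(E)=0$. Thus $\|\theta(E)\|_1\le1$. The block of bidder $i$ is $\theta_i(E)$.

**The primal step.** Given $\mu$, we build a rule $T^{\ell,\sigma}$ for each level $\ell\in\{0,\dots,k-1\}$ and each shift $\sigma\in\{0,s_k,\dots,1-s_k\}$.

For each $0\le j\le k$, cut every coordinate at the points of $\sigma+s_j\mathbb Z$, using intervals closed on the left. This partitions $G$ and $\Gamma$ into *level-$j$ cells*, and the partitions are nested. Put $s=s_\ell$, so that $s_{\ell+1}=s^7$. Cells of level $\ell$ are called *coarse* and cells of level $\ell+1$ are called *fine*. Let $\beta_1<\dots<\beta_{1/s}$ be the coarse cut points in $(0,1]$. Index the coarse cells of $G$ as $B[b]$, $b\in\{0,\dots,1/s\}^m$, where $b_j$ is the number of these cut points at or below coordinate $j$.

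For a fine cell $C_i\subseteq G$, let $\nu_{C_i}$ be $\zeta_i$ conditioned on $C_i$, or the uniform distribution on $C_i$ if $\zeta_i(C_i)=0$. For $C=\prod_iC_i$, let $\bar o(C)$ be the average, under $\prod_i\nu_{C_i}$, of the outcomes of a fixed optimal solution of (2). Define the menu

$$
O_i(C_{-i})=\{\bar o_i(C_i',C_{-i}):C_i'\text{ a fine cell}\}\cup\{0\}\subseteq[0,1]^{m+1}.
$$

Suppose $g_{-i}$ lies in the fine cells $C_{-i}$ and the coarse cells $B_{-i}$. For each index $b$ and each $o\in O_i(C_{-i})$, set

$$
\psi_{b,o}(v_i)=U(v_i,o)+\frac{s^4}2\big\langle\theta_i(B[b]\times B_{-i}),o\big\rangle+s^2\sum_{j=1}^m\sum_{r=1}^{b_j}(v_{ij}-\beta_r). \tag{5}
$$

The last term makes the bidder select the index of her own coarse cell. The middle term then breaks near-ties in the direction of that cell. The rule $T^{\ell,\sigma}$ is given by

$$
u(v_i)=s^6\log\sum_{b,o}e^{\psi_{b,o}(v_i)/s^6},\qquad x_i=\nabla u(v_i),\qquad p_i=\langle v_i,\nabla u(v_i)\rangle-u(v_i)+u(0). \tag{6}
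$$

Let $T(\mu)$ maximize $\mathcal L(T^{\ell,\sigma},\mu)$ over the finitely many pairs $(\ell,\sigma)$.

> **Algorithm 1: Conservative Primal-Dual Auction Design**
>
> **Input:** a product distribution $\zeta$ on $\Gamma$.
>
> **Parameters:** $k$, $x^\circ$, $\varphi$, $J=4nm|\Gamma|k^2$ and $\alpha=\Lambda k/J$.
>
> 1. Solve (2) and set $\mu^1=0$.
> 2. For $t=1,\dots,J$:
>    - Let $T^t=(x^t,p^t)=T(\mu^t)$.
>    - Choose $y^t(g)\in\arg\max_{y\in X}\langle\mu^t(g),y\rangle$ for each $g$.
>    - Set $\mu^{t+1}=\Pi_{\mathcal U}\big(\mu^t-\alpha(y^t-x^t)\big)$, where $\Pi_{\mathcal U}$ is Euclidean projection.
> 3. Let $\bar T=(\bar x,\bar p)=\frac1J\sum_tT^t$. Set $\kappa=\mathrm{viol}(\bar T)+\kappa_0$ and $\gamma=\kappa/(\kappa+\varphi)$.
>
> **Output:** the auction $\hat M$ with
> $$\hat x_i(v)=(1-\gamma)\,\mathbb E_\rho\,\bar x_i(v_i,\rho(v_{-i}))+\gamma x_i^\circ,\qquad\hat p_i(v)=(1-\gamma)\,\mathbb E_\rho\,\bar p_i(v_i,\rho(v_{-i})).$$

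A bidder's own bid is never rounded when her outcome is computed. The final mixture is the conservative step. It replaces $X$ by the tighter set $(1-\gamma)X+\gamma x^\circ$, which leaves room for the remaining error.

## 5 Convergence Analysis

We first bound the duality gap, then the objective and violation on the grid, and finally the revenue of the output auction. The only assumption concerns $X$.

**Assumption 1 (Strict feasibility).** *There are $x^\circ$ and $\varphi>0$ with $x^\circ+[-\varphi,\varphi]^{nm}\subseteq X$.*

If $X$ contains $0$ and all unit vectors, this holds with $\varphi=1/(2nm)$. That covers additive and unit-demand bidders. It also covers combinatorial auctions with arbitrary valuations, using one coordinate for each nonempty bundle.

All errors are expressed through

$$
\Delta_k=\sqrt{\frac{2\log(4nm)}k},\qquad\text{which satisfies }\Delta_k\ge\frac1{\sqrt k}\ge\frac1k .
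$$

### 5.1 Analysis of the Duality Gap

**Lemma 1 (Bounded dual variable).** *We have $\Lambda\ge2nm$, and $0<w(\Gamma)\le3\Lambda/2$ for all $\mu\in\mathcal U$. For every rule $T$,*

$$
\min_{\mu\in\mathcal U}\mathcal L(T,\mu)=\mathrm{Rev}_\zeta(T)-\Lambda\,\mathrm{viol}(T).
$$

The next lemma explains why we average against product distributions.

**Lemma 2 (Averaging).** *Let $o(\cdot)$ be an outcome map on a product set of types, with allocations in $X$. Suppose that truth-telling is always within $c$ of every misreport and of the zero outcome. For distributions $\nu_1,\dots,\nu_n$ on the types, write $o(\nu)=\mathbb E_{z\sim\prod\nu_i}\,o(z)$. Then the allocation of $o(\nu)$ lies in $X$. If $v_i$ is within $\ell_\infty$ distance $r$ of every point in the support of $\nu_i$, then for every $\nu_i'$,*

$$
U(v_i,o_i(\nu))\ge\max\{0,\ U(v_i,o_i(\nu_i',\nu_{-i}))\}-c-mr .
$$

Call a fine cell $C\subseteq\Gamma$ *good* if it contains a point all of whose coordinates are at distance at least $s^2$ from $\sigma+s\mathbb Z$, and *bad* otherwise. Let $B(C)$ be the coarse cell containing $C$.

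**Lemma 3 (Truthful primal step).** *The rule $T=T^{\ell,\sigma}$ belongs to $\mathcal T$. For every fine cell $C$ there is a vector $d(C)\in[-1,1]^{n(m+1)}$ such that*

$$
\|o^T(g)-\bar o(C)-d(C)\|_\infty\le6ms\qquad\text{for all }g\in C .
$$

*If $C$ is good, then also $\langle\theta(B(C)),d(C)\rangle\ge-19nms$.*

The displacement $d(C)$ can be large, but it costs almost nothing in the direction of the coarse cell. The Lagrangian measures it in the direction of the fine cell, so we need these two directions to be close.

**Lemma 4 (A good scale).** *Let $\bar w=w/w(\Gamma)$. For independent uniform $\ell$ and $\sigma$,*

$$
\mathbb E\sum_{C\text{ fine}}\bar w(C)\,\|\theta(C)-\theta(B(C))\|_1\le\Delta_k,\qquad\mathbb E\sum_{C\text{ bad}}\bar w(C)\le\frac{2nm}Q .
$$

**Theorem 1.** *For every $\mu\in\mathcal U$, we have $\mathcal L(T(\mu),\mu)\ge R(\zeta)-3\Lambda\Delta_k$.*

Appendix B contains the proofs. The bound depends on the number $k$ of scales and not on the shape of $\zeta$.

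### 5.2 Objective and Violation on the Grid

**Lemma 5 (Relaxation).** *If $\epsilon\le ms_k$, then $\mathrm{OPT}_\epsilon(D)\le R(D^\circ)$ for every prior $D$. Also, $|R(\zeta)-R(\zeta')|\le nm\,\mathrm{TV}(\zeta,\zeta')$.*

**Theorem 2.** *The averaged rule $\bar T$ belongs to $\mathcal T$ and satisfies*

$$
\mathrm{Rev}_\zeta(\bar T)-\Lambda\,\mathrm{viol}(\bar T)\ge R(\zeta)-4\Lambda\Delta_k .
$$

Both are proved in Appendix C. Theorem 2 charges $\Lambda$ per unit of violation, which is enough to pay for the conservative step.

### 5.3 Analysis in the Space of Auctions

**Theorem 3 (Zero violation).** *For every input $\zeta$, the output $\hat M$ of Algorithm 1 is a DSIC auction, continuous in the bids. For every prior $D$,*

$$
\mathrm{Rev}_D(\hat M)\ge R(D^\circ)-5\Lambda\Delta_k-2\Lambda\,\mathrm{TV}(D^\circ,\zeta).
$$

Truthfulness and feasibility hold at every bid profile, however inaccurate $\zeta$ is. Theorem 3 and the following corollaries are proved in Appendix D.

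**Corollary 1 (Robustness and continuity).** *Let $\hat M$ be computed from $\zeta=(D')^\circ$ for a prior $D'$. Every prior $D$ with $d_W(D,D')\le s_k^2$ satisfies*

$$
\mathrm{Rev}_D(\hat M)\ge\mathrm{OPT}(D)-6\Lambda\Delta_k,\qquad|\mathrm{OPT}(D)-\mathrm{OPT}(D')|\le6\Lambda\Delta_k .
$$

**Corollary 2 (Learning).** *Let $\epsilon,\delta\in(0,1)$ and $k=\lceil72\Lambda^2\log(4nm)/\epsilon^2\rceil$. There is an algorithm that takes*

$$
N\ge2n^2k\big[(1+1/s_k)^m+2\log(1/\delta)\big]
$$

*independent samples from an unknown prior $D$ and always outputs a DSIC auction. With probability at least $1-\delta$, its revenue is at least $\mathrm{OPT}(D)-\epsilon$.*

**Corollary 3 (Uniform convergence of the relaxations).** *For every prior $D$ and every $\epsilon\le ms_k$,*

$$
\mathrm{OPT}(D)\le\mathrm{OPT}_\epsilon(D)\le R(D^\circ)\le\mathrm{OPT}(D)+5\Lambda\Delta_k .
$$

## 6 Application to Additive Bidders

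For additive bidders we can take $x^\circ_{ij}=\varphi=1/(2n)$. Since $\bar r=m$, this gives $\Lambda=2nm$. For fixed $n$ and $m$, the largest $k$ with $s_k^2\ge\epsilon$ is $(1+o(1))\log_7\log(1/\epsilon)$. Corollary 1 therefore gives, uniformly over priors with $d_W(D,D')\le\epsilon$,

$$
|\mathrm{OPT}(D)-\mathrm{OPT}(D')|=O\!\left(nm\sqrt{\frac{\log(4nm)}{\log\log(1/\epsilon)}}\right)\qquad(\epsilon\to0).
$$

The same bound holds for the revenue loss of $\hat M$. Continuity also extends to unbounded values, with auctions defined on $\mathbb R_+^{nm}$.

**Corollary 4 (Unbounded values).** *Let $D$ and $D^1,D^2,\dots$ be priors on $\mathbb R_+^{nm}$ with finite means, for additive bidders. If $d_W(D^t,D)\to0$, then $\mathrm{OPT}(D^t)\to\mathrm{OPT}(D)$.*

Independence of the bidders cannot be dropped, as a standard example shows. Take one item, let $v_1$ be uniform on $\{1/2,1\}$, and let $v_2=tv_1$. For $t>0$ the seller reads $v_1$ from the second bid and earns at least $3/4$. For $t=0$ the optimal revenue is $1/2$.

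## 7 Conclusion

We studied dominant-strategy revenue maximization when the prior is known only approximately. Following the conservative primal-dual approach, we dualized the allocation constraints, responded to each dual variable with an exactly truthful rule, and removed the remaining infeasibility with a Slater point. For independent bidders with bounded values, this proves that the optimal DSIC revenue is uniformly continuous and that near-optimal DSIC auctions can be learned, with no regularity assumption. Determining the optimal rates is left for future work.

---

# Supplementary Material

## A Preliminaries

| Work | Setting | Benchmark | Incentives of the output | Samples |
|---|---|---|---|---|
| Guo, Huang and Zhang (2019) | one item | DSIC optimum | exact | polynomial |
| Gonczarowski and Weinberg (2018) | one bidder, independent items | DSIC optimum | exact | polynomial |
| Gonczarowski and Weinberg (2018) | many bidders, independent items | DSIC optimum | $\epsilon$-DSIC | polynomial |
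| Brustle, Cai and Daskalakis (2020) | many bidders, graphical models | BIC optimum | $\epsilon$-BIC | depends on the model |
| **This work (Corollary 2)** | **many bidders, arbitrary bounded types** | **DSIC optimum** | **exact DSIC** | doubly exponential |

*Table 1: Learning near-optimal auctions for independent bidders.*

## B Proofs for Section 5.1

### B.1 Proof of Lemma 1

Since $X\subseteq[0,1]^{nm}$, every coordinate of $x^\circ$ is at least $\varphi$. Thus $\bar r\ge\|x^\circ+\varphi\mathbf 1\|_1\ge2\varphi nm$, which gives $\Lambda\ge2nm$. By the definition of $\omega$, we have $w(\Gamma)=nm+\sum_g\|\mu(g)\|_1\in(0,3\Lambda/2]$.

For a compact convex set $X$, we have $\mathrm{dist}_\infty(x,X)=\max_{\|y\|_1\le1}[\langle y,x\rangle-h(y)]$. The bracket is positively homogeneous in $y$. Hence $\sum_g[\langle\mu(g),x(g)\rangle-h(\mu(g))]\le\Lambda\,\mathrm{viol}(T)$ on $\mathcal U$. Equality is attained by placing all the mass at a most violated profile. ∎

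### B.2 Proof of Lemma 2

The averaged allocation lies in $X$ by convexity. Draw $z\sim\prod_j\nu_j$ and $z_i'\sim\nu_i'$ independently. By hypothesis,

$$
U(z_i,o_i(z))-U(z_i,o_i(z_i',z_{-i}))\ge-c .
$$

The two allocations differ by a vector in $[-1,1]^m$. Replacing $z_i$ by $v_i$ in the first argument of both utilities therefore changes the left side by at most $mr$. Now take expectations, using that $U$ is linear in the outcome. The comparison with the zero outcome is identical. ∎

### B.3 Proof of Lemma 3

Fix $i$ and $g_{-i}$, and note that $s\le1/30$. The number $K$ of pairs $(b,o)$ satisfies

$$
K\le(1+1/s)^m\big[(1+1/s^7)^m+1\big]\le2(1+1/s)^{8m}.
$$

Hence $\log K\le9m/s$. Let $\pi_{v_i}$ be the distribution on pairs with weights proportional to $\exp(\psi_{b,o}(v_i)/s^6)$. Writing $\mathrm{Ent}$ for entropy, we have

$$
\begin{gathered}
\nabla u(v_i)=\mathbb E_{\pi_{v_i}}\nabla\psi_{b,o},\qquad 0\le s^6\,\mathrm{Ent}(\pi_{v_i})\le9ms^5,\\
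\max_{b,o}\psi_{b,o}(v_i)\le u(v_i)=\mathbb E_{\pi_{v_i}}\psi_{b,o}(v_i)+s^6\,\mathrm{Ent}(\pi_{v_i}).
\end{gathered}\tag{7}
$$

*Step 1: Truthfulness.* If $o$ has allocation $y$, then $\nabla\psi_{b,o}=y+s^2b\in[0,1+s]^m$. So $x_i\in[0,2]^m$ and $u$ is nondecreasing. The function $u$ is convex, being a log-sum-exp of affine functions. A bidder of type $v_i$ who reports $v_i'$ obtains

$$
u(v_i')+\langle v_i-v_i',\nabla u(v_i')\rangle-u(0)\le u(v_i)-u(0).
$$

The right side is her truthful utility, and it is nonnegative. Convexity also gives $u(0)\ge u(v_i)-\langle v_i,\nabla u(v_i)\rangle$, that is, $p_i\ge0$.

*Step 2: Stability.* Suppose $\|v_i-v_i'\|_\infty\le s^7$. Each exponent $\psi_{b,o}/s^6$ changes by at most $2ms$, so $\pi_{v_i'}\ge e^{-4ms}\pi_{v_i}$ and

$$
\mathrm{TV}(\pi_{v_i},\pi_{v_i'})\le4ms. \tag{8}
$$

Each allocation coordinate therefore changes by at most $8ms\le\kappa_0$. Since $s_k\le s^7$, condition (3) holds, and $T\in\mathcal T$.

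*Step 3: The outcome is close to a mixture of menu entries.* By Step 1, $\|x_i-\mathbb E_{\pi_{v_i}}y\|_\infty\le s$. Each $\psi_{b,o}$ is affine, so (6) and (7) give

$$
p_i=-\mathbb E_{\pi_{v_i}}\psi_{b,o}(0)-s^6\,\mathrm{Ent}(\pi_{v_i})+u(0).
$$

If $o$ has price $p\ge0$, then (5) gives $-\psi_{b,o}(0)-p\in[-s^4/2,\ s^4/2+ms]$. Since $\psi_{0,0}(0)=0$, it follows from (7) that $0\le u(0)\le s^4/2+9ms^5$. Thus $|p_i-\mathbb E_{\pi_{v_i}}p|\le ms+s^4+9ms^5\le2ms$. Outcomes record prices divided by $m$, so

$$
\|o_i^T(v_i,g_{-i})-\mathbb E_{\pi_{v_i}}o\|_\infty\le2s. \tag{9}
$$

*Step 4: The displacement.* Fix a fine cell $C$ and a point $g^*\in C$. If $C$ is good, take $g^*$ as in the definition of a good cell. The functions $\psi_{b,o}$ of bidder $i$ depend on $g_{-i}$ only through $C_{-i}$, so they are the same throughout $C$. Define

$$
d_i(C)=\mathbb E_{\pi_{g_i^*}}o-\bar o_i(C)\in[-1,1]^{m+1}.
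$$

For $g\in C$, (8) and (9) give $\|o^T(g)-\bar o(C)-d(C)\|_\infty\le4ms+2s\le6ms$.

*Step 5: Good cells.* Let $C$ be good, let $B=B(C)$, and let $b^*$ be the index of the coarse cell containing $g_i^*$. Denote the last term of (5) at $g_i^*$ by $q(b)$.

The summand $g_{ij}^*-\beta_r$ is at least $s^2$ for $r\le b_j^*$ and at most $-s^2$ for $r>b_j^*$. Hence $q(b)\le q(b^*)-s^4$ for $b\ne b^*$. Changing $b$ changes the middle term of (5) by at most $s^4$. With $U^*=\max_{o\in O_i(C_{-i})}U(g_i^*,o)$, we obtain

$$
\psi_{b,o}(g_i^*)\le U^*+\tfrac{s^4}2\langle\theta_i(B),o\rangle+q(b^*)\qquad\text{for all }(b,o). \tag{10}
$$

Apply Lemma 2 to the solution of (2), with $c=2ms_k$ and $r=s^7$. It gives $U(g_i^*,\bar o_i(C))\ge U^*-3ms^7$. Comparing with the pair $(b^*,\bar o_i(C))$ in (7), we get

$$
\mathbb E_{\pi_{g_i^*}}\psi_{b,o}(g_i^*)\ge U^*-3ms^7+\tfrac{s^4}2\langle\theta_i(B),\bar o_i(C)\rangle+q(b^*)-9ms^5. \tag{11}
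$$

Average (10) under $\pi_{g_i^*}$, compare with (11), and divide by $s^4/2$. The result is

$$
\langle\theta_i(B),d_i(C)\rangle\ge-6ms^3-18ms\ge-19ms .
$$

Summing over $i$ completes the proof. ∎

### B.4 Proof of Lemma 4

Fix $\sigma$, and ignore cells of zero mass. Split $\omega$ into its positive and negative parts and define

$$
\lambda(E)=\frac1{w(E)}\sum_{g\in E}\big(\omega^+(g),\omega^-(g)\big).
$$

This is a probability vector with $2n(m+1)\le4nm$ entries, and $\|\theta(C)-\theta(B)\|_1\le\|\lambda(C)-\lambda(B)\|_1$.

Let $H_\ell=\sum_E\bar w(E)\,\mathrm{Ent}(\lambda(E))$, where the sum is over level-$\ell$ cells. The vector $\lambda(B)$ is the $w$-weighted average of $\lambda(C)$ over the fine cells $C\subseteq B$. By the inequalities of Pinsker and Jensen,

$$
H_\ell-H_{\ell+1}=\sum_C\bar w(C)\,\mathrm{KL}\big(\lambda(C)\,\|\,\lambda(B(C))\big)\ge\frac12\Big(\sum_C\bar w(C)\,\|\theta(C)-\theta(B(C))\|_1\Big)^2 .
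$$

The left sides sum to $H_0-H_k\le\log(4nm)$. By Cauchy–Schwarz, the average over $\ell$ of the quantity in parentheses is at most $\Delta_k$. This proves the first claim.

For the second claim, fix $\ell$ and a coordinate $t$ of a point $g\in\Gamma$. Both $s$ and $s^2$ are multiples of $s_k$, and $(t-\sigma)\bmod s$ is uniform on the multiples of $s_k$ in $[0,s)$. So $t$ is at distance less than $s^2$ from $\sigma+s\mathbb Z$ with probability at most $2s$. If the fine cell of $g$ is bad, this happens for one of the $nm$ coordinates of $g$. That event has probability at most $2nms\le2nm/Q$. Now average over $g$ with the weights $\bar w$. ∎

### B.5 Proof of Theorem 1

Fix $(\ell,\sigma)$, and let $C(g)$ be the fine cell of $g$. The outcomes $\bar o(C(g))$ have allocations in $X$. They have revenue $R(\zeta)$, because $\zeta$ is a product, so that $\prod_i\nu_{C_i}$ is $\zeta$ conditioned on $C$ whenever $\zeta(C)>0$. Therefore

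$$
\sum_g\langle\omega(g),\bar o(C(g))\rangle+\sum_gh(\mu(g))\ge R(\zeta).
$$

Combining this with (4) and Lemma 3 gives

$$
\mathcal L(T^{\ell,\sigma},\mu)-R(\zeta)\ge\sum_Cw(C)\big[\langle\theta(C),d(C)\rangle-6ms\big].
$$

On a bad cell, $\langle\theta(C),d(C)\rangle\ge-1$. On a good cell, Lemma 3 gives

$$
\langle\theta(C),d(C)\rangle\ge-19nms-\|\theta(C)-\theta(B(C))\|_1 .
$$

Average over $(\ell,\sigma)$, and use $s\le1/Q$ with Lemmas 4 and 1:

$$
\mathbb E\,\mathcal L(T^{\ell,\sigma},\mu)\ge R(\zeta)-\frac{3\Lambda}2\Big(\Delta_k+\frac{27nm}Q\Big)\ge R(\zeta)-3\Lambda\Delta_k .
$$

The last step uses $27nm/Q\le1/k\le\Delta_k$. The best pair $(\ell,\sigma)$ does at least as well as the average. ∎

## C Proofs for Section 5.2

### C.1 Proof of Lemma 5

Take an $\epsilon$-DSIC auction. Its payments lie in $[0,m]$ by (1). For $g_i\in G$, let $\nu_{g_i}$ be the law of $v_i\sim D_i$ given $\rho(v_i)=g_i$. If that event has probability zero, use the point mass at $g_i$. In both cases the support is within $\ell_\infty$ distance $s_k$ of $g_i$.

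Assign to $g\in\Gamma$ the average outcome under $\prod_i\nu_{g_i}$. By Lemma 2 with $c=\epsilon$ and $r=s_k$, this is feasible for (2). By independence, $\prod_i\nu_{g_i}$ is the law of $v$ given $\rho(v)=g$ whenever $D^\circ(g)>0$. So the objective under $D^\circ$ equals the auction's revenue under $D$.

The second claim holds because the feasible set of (2) does not depend on $\zeta$, and total payments lie in $[0,nm]$. ∎

### C.2 Proof of Theorem 2

The set $\mathcal T$ is convex, so $\bar T\in\mathcal T$ by Lemma 3. The function $\mathcal L(T^t,\cdot)$ is convex. Its subgradient $y^t-x^t$ at $\mu^t$ has squared Euclidean norm at most $4nm|\Gamma|=J/k^2$. As in Zinkevich (2003), nonexpansiveness of the projection gives, for every $\mu\in\mathcal U$,

$$
\mathcal L(T^t,\mu^t)-\mathcal L(T^t,\mu)\le\frac{\|\mu^t-\mu\|_2^2-\|\mu^{t+1}-\mu\|_2^2}{2\alpha}+\frac{\alpha J}{2k^2}.
$$

Since $\mu^1=0$ and $\|\mu\|_2\le\Lambda$, the average of the right side over $t$ is at most $\Lambda^2/(2\alpha J)+\alpha J/(2k^2)=\Lambda/k$. The Lagrangian is affine in the rule, so Theorem 1 yields

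$$
\mathcal L(\bar T,\mu)\ge R(\zeta)-3\Lambda\Delta_k-\Lambda/k\ge R(\zeta)-4\Lambda\Delta_k .
$$

Minimize over $\mu\in\mathcal U$ and apply Lemma 1. ∎

## D Proofs for Sections 5.3 and 6

### D.1 Proof of Theorem 3

*Truthfulness.* Fix $v_{-i}$. Bidder $i$ faces a mixture of the truthful rules $\bar T(\cdot,g_{-i})$ and the free allocation $x_i^\circ\ge0$. The weights do not depend on her bid. Hence (1) holds with $\epsilon=0$, and her payment is nonnegative. Her outcome is smooth in $v_i$ and is a multilinear interpolation in $v_{-i}$, so it is continuous in $v$.

*Feasibility.* Let $\tilde x_i(v)=\mathbb E_\rho\,\bar x_i(v_i,\rho(v_{-i}))$. By (3), $\tilde x(v)$ is within $\kappa_0$ of $\mathbb E_\rho\,\bar x(\rho(v))$ in $\ell_\infty$. By convexity of $X$, the latter is within $\mathrm{viol}(\bar T)$ of $X$. So $\tilde x(v)=y+z$ with $y\in X$ and $\|z\|_\infty\le\kappa$. Since $(1-\gamma)/\gamma=\varphi/\kappa$, Assumption 1 gives

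$$
\hat x(v)=(1-\gamma)\,y+\gamma\Big(x^\circ+\frac\varphi\kappa z\Big)\in X .
$$

*Revenue.* Let $Z=\mathbb E\sum_i\bar p_i(v_i,\rho(v_{-i}))$ with $v\sim D$, so that $\mathrm{Rev}_D(\hat M)=(1-\gamma)Z$. The auction $\hat M$ is feasible and individually rational, so its revenue is at most $\bar r$. The cost of the conservative step is therefore

$$
Z-\mathrm{Rev}_D(\hat M)=\frac\kappa\varphi\,\mathrm{Rev}_D(\hat M)\le\Lambda\kappa=\Lambda\,\mathrm{viol}(\bar T)+\Lambda\kappa_0. \tag{12}
$$

Let $g=\rho(v)$. Under $\bar T$, type $g_i$ does not gain by reporting $v_i$. Together with (3), this gives

$$
\bar p_i(v_i,g_{-i})\ge\bar p_i(g)+\langle g_i,\bar x_i(v_i,g_{-i})-\bar x_i(g)\rangle\ge\bar p_i(g)-m\kappa_0 .
$$

The total payments of $\bar T$ lie in $[0,2nm]\subseteq[0,\Lambda]$. Hence

$$
Z\ge\mathrm{Rev}_\zeta(\bar T)-\Lambda\,\mathrm{TV}(D^\circ,\zeta)-nm\kappa_0. \tag{13}
$$

Since $\kappa_0\le1/(3k)$, we have $(\Lambda+nm)\kappa_0\le\Lambda\Delta_k$. Now (12), (13) and Theorem 2 give

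$$
\mathrm{Rev}_D(\hat M)\ge R(\zeta)-5\Lambda\Delta_k-\Lambda\,\mathrm{TV}(D^\circ,\zeta).
$$

The second claim of Lemma 5, with $nm\le\Lambda$, completes the proof. ∎

### D.2 Proofs of Corollaries 1 and 3

For Corollary 3, the first inequality is immediate and the second is Lemma 5. The third follows from Theorem 3 with $\zeta=D^\circ$, because $\mathrm{Rev}_D(\hat M)\le\mathrm{OPT}(D)$.

For Corollary 1, couple each $D_i$ optimally with $D_i'$, and round both profiles using the same uniform variables. Coordinates $t$ and $t'$ round differently with probability at most $|t-t'|/s_k$. Therefore

$$
\mathrm{TV}(D^\circ,(D')^\circ)\le d_W(D,D')/s_k\le s_k\le\Delta_k/2 .
$$

The revenue bound follows from Theorem 3 and Lemma 5. Lemma 5 and Corollary 3 also give

$$
\mathrm{OPT}(D)\le R(D^\circ)\le R((D')^\circ)+\Lambda\Delta_k\le\mathrm{OPT}(D')+6\Lambda\Delta_k .
$$

The same holds with $D$ and $D'$ exchanged. ∎

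### D.3 Proof of Corollary 2

Round the samples independently. Let $\zeta_i$ be the empirical distribution of bidder $i$'s rounded samples, and run Algorithm 1 on $\zeta=\prod_i\zeta_i$. By Theorem 3 the output is always a DSIC auction.

We have $\mathrm{TV}(D^\circ,\zeta)\le F:=\sum_i\mathrm{TV}(D_i^\circ,\zeta_i)$. By Cauchy–Schwarz, $\mathbb EF\le\frac n2\sqrt{|G|/N}$, where $|G|=(1+1/s_k)^m$. Changing one rounded sample changes $F$ by at most $n/N$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$
2F\le n\sqrt{\frac{|G|}N}+n\sqrt{\frac{2\log(1/\delta)}N}\le n\sqrt{\frac{2(|G|+2\log(1/\delta))}N}\le\frac1{\sqrt k}\le\Delta_k .
$$

On this event, Theorem 3 and Lemma 5 bound the revenue loss by $6\Lambda\Delta_k\le\epsilon$. ∎

### D.4 Proof of Corollary 4

Let $E=[0,H]^{nm}$, where $H>0$ is chosen so that $D(E)>0$ and $D(\|v\|_\infty=H)=0$. For a prior $P$ with $P(E)>0$, the conditional distribution $P|_E$ is again a product. Let $\mathrm{OPT}(P|_E)$ refer to auctions on $E$, to which our results apply after rescaling. We claim that

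$$
0\le\mathrm{OPT}(P)-P(E)\,\mathrm{OPT}(P|_E)\le\mathbb E_P\big[\|v\|_1\mathbf 1_{v\notin E}\big]. \tag{14}
$$

For the upper bound, restrict an auction to $E$, and note that total payments outside $E$ are at most $\|v\|_1$.

For the lower bound, Theorem 3 provides continuous DSIC auctions on $E$ whose revenue approaches $\mathrm{OPT}(P|_E)$. Extend such an auction as follows (cf. Lundy and Fu 2020).

- If exactly one bidder bids outside $[0,H]^m$, she receives her favorite outcome among those available to bids inside, and the others receive and pay nothing. By continuity and compactness, a favorite exists and can be selected measurably.
- If two or more bidders bid outside, nothing is sold and nobody pays.

If all of a bidder's rivals bid inside, she receives her favorite entry of the original menu, which contains a free outcome. Otherwise she gets the zero outcome whatever she bids. So the extension is a feasible DSIC auction with nonnegative payments, which proves (14).

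Convergence in $d_W$ implies weak convergence and convergence of $\mathbb E\|v\|_1$. By the choice of $H$, we have $D^t(E)\to D(E)$ and $d_W(D^t|_E,D|_E)\to0$. The right side of (14) for $D^t$ also converges to that for $D$. Corollary 1 gives $\mathrm{OPT}(D^t|_E)\to\mathrm{OPT}(D|_E)$, and hence

$$
\limsup_{t\to\infty}|\mathrm{OPT}(D^t)-\mathrm{OPT}(D)|\le\mathbb E_D\big[\|v\|_1\mathbf 1_{v\notin E}\big].
$$

The right side tends to zero as $H\to\infty$. ∎
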